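# When Does the Harmonic Mean Estimator Choose the Right Model?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The harmonic mean of $m$ posterior likelihood values is a very poor estimate of the marginal likelihood. We ask whether it nevertheless chooses the right model from $n$ observations. Take two models of fixed dimension, regular or singular, that contain the true distribution and satisfy a uniform condition on the log-likelihood. If $m\to\infty$ and $\log m=o(n)$, the harmonic mean computes, up to a known constant, O'Hagan's fractional Bayes factor with fraction $1/\log m$. If the learning coefficients of the models differ (in regular cases, if their dimensions differ), it is consistent exactly when $m\to\infty$, however slowly. Newton and Raftery's stabilized version is inconsistent for every choice of $m$. For nested normal linear models with known variance, unit information priors and dimensions $1\le d_0<d_1$, where $d_1+\log m=o(n)$, independent draws give consistency exactly when $(1-d_0/d_1)\log m\to\infty$. Against normal random effects or smoothing priors of fixed scale, a true point null is rejected with probability tending to 1 until $m$ passes an explicit threshold, exponential in the effective dimension.

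*Keywords*: BAYES FACTOR; CONSISTENCY; FRACTIONAL BAYES FACTOR; HARMONIC MEAN; MARGINAL LIKELIHOOD; SINGULAR MODELS

## 1. INTRODUCTION

This paper asks whether an estimator that is notorious for getting the marginal likelihood wrong gets the choice of model right. To compare models, Newton and Raftery (1994, Section 7) proposed the harmonic mean $\hat p_1$ of the likelihoods of $m$ posterior draws. They noticed its instability and offered a stabilized version $\hat p_4$. Neal (1994) objected that both estimators are almost insensitive to the prior, whereas the marginal likelihood is not. It is now known that $\hat p_1$ converges extremely slowly for fixed data (Wolpert and Schmidler, 2012), and that in practice it favours large models (Lartillot and Philippe, 2006; Xie *et al.*, 2011). These findings do not say what happens to the decision as $m$ and the sample size $n$ both grow, and we have not found that question treated.

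The answer is better than the estimator's reputation suggests. In a regular model with $d$ parameters, likelihood $L$ and maximum likelihood estimate $\hat\theta$, we show that

$$
\log \hat p_1=\log L(\hat\theta)-\frac d2\log\log m+\log\Gamma\Big(1+\frac d2\Big)+o_p(1) \tag{1}
$$

whenever $m\to\infty$ and $\log m=o(n)$. Apart from a constant, this is the criterion of Schwarz (1978) with $\log m$ in place of $n$. The prior has disappeared, as Neal predicted, but the penalty diverges, and that is enough for consistency. The penalty comes from the rare small likelihoods that make the estimator unstable. The stabilized version suppresses them and so loses consistency.

Section 2 sets out the estimators and conditions. Section 3 identifies what $\hat p_1$ estimates in fixed dimension, and Section 4 does the same for $\hat p_4$. Sections 5 and 6 give sharp thresholds for $m$, first for linear models of growing dimension and then for shrinkage priors. Related work is discussed in Section 7.

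## 2. THE ESTIMATORS

### 2.1. *Notation*

A model for data $x$ has likelihood $L(\theta)>0$, proper prior $\pi$, marginal likelihood $p(x)=\int L\,d\pi<\infty$ and posterior $\Pi$. Given $x$, each of the draws $\theta^{(1)},\dots,\theta^{(m)}$ has distribution $\Pi$, and

$$
\hat p_1=\Big\{\frac1m\sum_{j=1}^m L(\theta^{(j)})^{-1}\Big\}^{-1}.
$$

For two models $M_0$ and $M_1$, let $B_{01}$ be the Bayes factor and $\hat B_{01}$ the ratio of the two harmonic means, each based on $m$ draws. When $M_0$ is the smaller of two true models, consistency means that $\hat B_{01}\to\infty$ in probability. Unless stated otherwise, limits are taken as $n\to\infty$ with $m=m_n$, and probabilities refer to the data and the draws jointly. We write $t=\log m$.

Let $L_*$ be the likelihood of a reference density: the true density if the model contains it, and the best fitting density otherwise. Put

$$
D(\theta)=\log\{L_*/L(\theta)\},\qquad Z(b)=\int e^{-bD}\,d\pi ,
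$$

so that $p(x)=L_*Z(1)$. O'Hagan's (1995) fractional Bayes factor $B^{\rm F}_{01}(b)$ is the ratio, for the two models, of

$$
\int L\,d\pi\Big/\int L^b\,d\pi=L_*^{1-b}Z(1)/Z(b).
$$

The draws may be dependent, subject to the following condition when $m\to\infty$.

**(S)** There are constants $\tau=\tau_n\ge1$ with $\log\tau=o(\log m)$ such that $\operatorname{var}\{\sum_j h(\theta^{(j)})\mid x\}\le \tau m\int h^2\,d\Pi$ for all bounded $h$.

Independent draws have $\tau=1$. A stationary reversible Markov chain has $\tau$ equal to twice the reciprocal of a lower bound on its spectral gap.

### 2.2. *Models of Fixed Dimension*

Sections 3 and 4 use two conditions on the model.

**(A)** There is a finite function $K(\theta)\ge0$, not depending on $n$, such that for each $\epsilon>0$

$$
|D(\theta)-nK(\theta)|\le \epsilon\, nK(\theta)+R_\epsilon\quad\text{for all }\theta,
$$

where $R_\epsilon\ge 0$ depends only on the data and is $O_p(1)$.

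**(B)** The function $V(s)=\pi\{\theta:K(\theta)\le s\}$ is positive and continuous for $s>0$, and $V(rs)/V(s)\to r^\lambda$ as $s\downarrow0$ for all $r>0$, where $\lambda>0$.

Usually $K$ is the Kullback–Leibler divergence, and $\lambda$ is called the learning coefficient. Here are two classes of examples, both for independent and identically distributed data.

*Exponential families.* Take a minimal $d$-parameter family, with the true natural parameter $\theta_0$ an interior point at which the prior density is continuous and positive. Then $|D-nK|\le|\theta-\theta_0|\,O_p(\sqrt n)$ uniformly. By convexity, $K$ is at least a positive multiple of $\min(|\theta-\theta_0|,|\theta-\theta_0|^2)$. This gives (A). Condition (B) holds with $\lambda=d/2$, since

$$
V(s)\sim\pi(\theta_0)|J|^{-1/2}(2\pi s)^{d/2}/\Gamma(1+d/2), \tag{2}
$$

where $J$ is the Hessian of $K$ at $\theta_0$. More generally, we call a model *regular* if it satisfies (A), (B), relation (2) and two standard conclusions of likelihood theory:

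- Laplace's approximation $p(x)=L(\hat\theta)\pi(\theta_0)|J|^{-1/2}(2\pi/n)^{d/2}\{1+o_p(1)\}$ holds;
- the posterior distribution of $\log\{L(\hat\theta)/L(\theta)\}$ converges weakly, in probability, to the gamma$(d/2)$ distribution.

*Analytic models, possibly singular.* Assume the fundamental conditions of Watanabe (2013, Sections 2 and 3):

- the parameter space is compact and defined by finitely many analytic inequalities;
- the prior density is a non-negative analytic function times a positive smooth function;
- the best fitting density $f_*$ is unique and is attained at an interior point;
- $\theta\mapsto\log(f_*/f_\theta)$ is an analytic map into $L^6$ on a neighbourhood of the parameter space;
- $E\log^2(f_*/f_\theta)$ is at most a constant times $K(\theta)=E\log(f_*/f_\theta)$ wherever $K$ is small.

Assume also that the neighbourhood is connected and that $K\not\equiv0$. Watanabe (2013, Theorem 1 and Section 5) shows that $|D-nK|\le O_p(1)\sqrt{nK}$ uniformly, which implies (A). Moreover $V(s)$ is asymptotic to a positive multiple of $s^\lambda|\log s|^{\ell-1}$ for some integer $\ell\geq1$ (Watanabe, 2009, Section 7.1; Lin *et al.*, 2014, Section 3). The level sets of $K$ are null, so (B) holds.

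## 3. WHAT THE HARMONIC MEAN ESTIMATES

*Theorem 1.* Assume (A), (B) and (S), and let $m\to\infty$ at any rate. Then

$$
\hat p_1=\frac{p(x)}{V(n^{-1}\log m)}\{1+o_p(1)\}. \tag{3}
$$

If also $\log m=o(n)$, then

$$
\hat p_1=\Gamma(1+\lambda)\,L_*\,\frac{Z(1)}{Z(1/\log m)}\{1+o_p(1)\}. \tag{4}
$$

*Proof.* Condition (B) has two consequences. First, $V(2s)/V(s)$ is bounded, so there are constants $C$ and $q$ with $V(rs)\le Cr^qV(s)$ for all $r\ge1$ and $s>0$. Secondly,

$$
\omega(\eta):=\sup_{s>0}\frac{V\{(1+\eta)s\}-V\{(1-\eta)s\}}{V(s)}\to0\qquad(\eta\downarrow0).
$$

For small $s$ this follows from regular variation and monotonicity. For $s$ bounded away from 0 it follows from the uniform continuity of $\log V$ as a function of $\log s$.

For $a>0$,

$$
\int e^{-aK}d\pi=\int_0^\infty e^{-u}V(u/a)\,du. \tag{5}
$$

The ratio of (5) to $V(1/a)$ lies between two positive constants. By dominated convergence it tends to $\Gamma(1+\lambda)$ as $a\to\infty$. With (A), this gives

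$$
\log Z(b)=\log V(1/n)+O_p(1)\qquad\text{for each fixed }b>0. \tag{6}
$$

Put $Y=p(x)/L=Z(1)e^{D}$. Then $Y\,d\Pi=d\pi$, and $p(x)/\hat p_1$ is the average of the $Y(\theta^{(j)})$. Fix $0<\eta<\frac12$, write $R=R_{\eta/4}$, and split the parameter space into

$$
S_1=\{nK\le(1-\eta)t\},\quad S_2=\{(1-\eta)t<nK\le(1+\eta)t\},\quad S_3=\{nK>(1+\eta)t\}.
$$

On $S_3$, condition (A) and the inequality $(1-\eta/2)(1+\eta)\ge1+\eta/4$ give

$$
D\ge(1+\eta/4)t+\eta nK/4-R.
$$

By (5) and (6),

$$
m\Pi(S_3)\le m^{-\eta/4}e^{R}Z(1)^{-1}\int e^{-\eta nK/4}d\pi=O_p(m^{-\eta/4}).
$$

So, with probability tending to 1, no draw falls in $S_3$.

The contribution of $S_2$ to the average is non-negative and has conditional mean $\pi(S_2)\le\omega(\eta)V(t/n)$.

On $S_1$ we have $Y\le Z(1)e^Rm^{1-\eta/2}$. The contribution of $S_1$ has conditional mean $\pi(S_1)$. By (S), its conditional variance divided by its squared mean is at most

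$$
\frac{\tau\sup_{S_1}Y}{m\,\pi(S_1)}\le\frac{\tau Z(1)e^Rm^{-\eta/2}}{V(1/n)}=o_p(1),
$$

where we used $(1-\eta)t\ge1$ for large $n$. This contribution is therefore $\pi(S_1)\{1+o_p(1)\}$, and $1-\omega(\eta)\le\pi(S_1)/V(t/n)\le1$. Apply Markov's inequality to the contribution of $S_2$ and let $\eta\downarrow0$. This proves (3).

For (4), condition (A) places $Z(1/t)$ between the two quantities

$$
e^{\mp R_\epsilon/t}\int e^{-(1\pm\epsilon)nK/t}\,d\pi .
$$

Since $t\to\infty$ and $n/t\to\infty$, these equal $\Gamma(1+\lambda)(1\pm\epsilon)^{-\lambda}V(t/n)\{1+o_p(1)\}$. Let $\epsilon\downarrow0$ and substitute in (3). ∎

In a regular model, (2), (3) and Laplace's approximation give (1). So for $\log m=o(n)$ the harmonic mean overestimates $p(x)$ by a factor of order $(n/\log m)^{d/2}$. The consequences for model choice are as follows.

*Corollary 1.* Let $M_0$ and $M_1$ satisfy (A) and (B) with the same $L_*$ and with indices $\lambda_0$ and $\lambda_1$.

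(a) If $m\to\infty$ and (S) holds for both samples, then

$$
\log \hat B_{01}=\{\lambda_1-\lambda_0+o_p(1)\}\log\min(n,\log m),
$$

whereas $\log B_{01}=\{\lambda_1-\lambda_0+o_p(1)\}\log n$.

(b) If in addition $\log m=o(n)$, then

$$
\hat B_{01}=\frac{\Gamma(1+\lambda_0)}{\Gamma(1+\lambda_1)}\,B^{\rm F}_{01}\Big(\frac1{\log m}\Big)\{1+o_p(1)\}.
$$

(c) If $m$ is bounded, then $\log\hat B_{01}=O_p(1)$.

Thus, if $\lambda_0<\lambda_1$, the harmonic mean is consistent if and only if $m\to\infty$.

*Proof.* By (3) and (6),

$$
\log\hat p_1=\log L_*-\log\{V(t/n)/V(1/n)\}+O_p(1).
$$

Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6) state that, for each $\epsilon>0$, the ratio $V(s')/V(s)$ lies between constant multiples of $(s'/s)^{\lambda-\epsilon}$ and $(s'/s)^{\lambda+\epsilon}$ for $0<s\le s'\le1$. Also $V(1)\le V(t/n)\le1$ for $t\ge n$. This proves (a). Part (b) follows from (4), because the powers of $L_*$ cancel between the models.

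For (c), condition (A) and (6) give

$$
D\ge-R_1,\qquad E[\exp\{D(\theta^{(j)})/2\}\mid x]=Z(\tfrac12)/Z(1)=O_p(1). \tag{7}
$$

Hence each $D(\theta^{(j)})$ is $O_p(1)$. ∎

The case in which only one model contains the truth is easier. The logarithms of the two reference likelihoods then differ by order $n$. Theorem 1 gives $\log\hat p_1=\log L_*+O_p(\log n)$ for each model, so the true model is chosen.

## 4. THE STABILIZED ESTIMATOR

The estimator $\hat p_4$ is defined by equation (16) of Newton and Raftery (1994). For a fixed $0<\delta<1$, it adds $\delta m/(1-\delta)$ imaginary prior draws to the sample, each with likelihood equal to the estimate. On clearing the denominator in that equation, the imaginary draws cancel and leave

$$
\sum_{j=1}^m\psi\{\log L(\theta^{(j)})-\log\hat p_4\}=0,\qquad \psi(v)=\frac{e^v-1}{\delta+(1-\delta)e^v}. \tag{8}
$$

The function $\psi$ increases strictly from $-1/\delta$ to $1/(1-\delta)$, and $\psi(0)=0$. So $\log\hat p_4$ is a bounded influence $M$-estimate of the location of the log-likelihood values.

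*Theorem 2.*

(a) For fixed data and independent draws, $\hat p_4$ converges almost surely as $m\to\infty$. Its limit is strictly larger than $p(x)$ unless $L$ is $\pi$-almost surely constant.

(b) Under (A) and (B), $\log\hat p_4=\log L_*+O_p(1)$ for every sequence $m$. In the setting of Corollary 1, the Bayes factor based on $\hat p_4$ is therefore never consistent.

(c) In a regular model, if $m\to\infty$ and (S) holds, then

$$
\log\hat p_4=\log L(\hat\theta)-c_\delta(d)+o_p(1),
$$

where $c_\delta(d)$ solves $E\psi(c-G)=0$ for $G\sim\text{gamma}(d/2)$.

*Proof.* (a) By the strong law and monotonicity, $\log\hat p_4$ tends to the root of the continuous, strictly decreasing function $u\mapsto\int\psi(\log L-u)\,d\Pi$. Put $r=L/p(x)$, which has prior mean 1. At $u=\log p(x)$ this function equals

$$
\operatorname{cov}_\pi\Big\{r,\ \frac r{\delta+(1-\delta)r}\Big\}.
$$

The covariance is positive unless $r$ is constant, so the root exceeds $\log p(x)$.

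(b) Put $u=\log(L_*/\hat p_4)$ and $D_j=D(\theta^{(j)})$, so that $\sum_j\psi(u-D_j)=0$. Then $u\ge\min_jD_j\ge-R_1$. Let $q$ be the proportion of the $D_j$ that exceed $u-1$. Equation (8) forces $(1-q)\psi(1)\le q/\delta$, so $q$ is at least a positive constant. But

$$
q\,e^{(u-1)/2}\le \frac1m\sum_je^{D_j/2}=O_p(1)
$$

by (7). Hence $u=O_p(1)$.

(c) By (S) and regularity, for each fixed $c$ the average of $\psi[c-\log\{L(\hat\theta)/L(\theta^{(j)})\}]$ tends in probability to $E\psi(c-G)$. Monotonicity in $c$ gives convergence of the root. ∎

Thus $\hat p_4$ is a criterion of Akaike's type. Take nested regular models to which Wilks's theorem applies, with the smaller model true. Then $\hat p_4$ chooses the larger with limiting probability

$$
P\big[\chi^2_{d_1-d_0}>2\{c_\delta(d_1)-c_\delta(d_0)\}\big]>0,
$$

however fast $m$ grows.

## 5. GROWING DIMENSION

### 5.1. *A Sharp Threshold*

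Corollary 1 does not say how large $m$ must be when the models share many parameters. We settle this for the normal linear model.

Let $x\sim N(\mu,I_n)$, and let $M_0$ and $M_1$ restrict $\mu$ to nested subspaces of dimensions $1\le d_0<d_1$, which may vary with $n$. In each model, give the orthonormal coordinates of $\mu$ independent $N(0,n)$ priors. These are unit information priors. If $M_0$ is true, then

$$
2\log B_{01}=(d_1-d_0)\log(n+1)-\frac n{n+1}\chi^2_{d_1-d_0}\to\infty ,
$$

so the exact Bayes factor is consistent.

*Theorem 3.* Suppose that $M_0$ is true, that $|\mu|^2=O(n)$ and that $d_1+\log m=o(n)$. Let all $2m$ draws be independent given the data, and put

$$
c=(1-d_0/d_1)\log m .
$$

(a) If $c\to\infty$, then $\hat B_{01}\to\infty$ in probability.

(b) If $c$ is bounded, then $\liminf P(\hat B_{01}<1)>0$.

(c) If $m\to\infty$, $\log m=o(d_1)$ and $c\to c_0<\infty$, then

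$$
P(\hat B_{01}<1)\to E\big[\{1+\exp(c_0+\xi\sqrt{2c_0})\}^{-1}\big],\qquad \xi\sim N(0,1).
$$

By (a) and (b), applied along subsequences, the harmonic mean is consistent if and only if $c\to\infty$. If $M_1$ has twice as many parameters as $M_0$, any $m\to\infty$ will do, at any dimension allowed by the theorem. If $M_1$ has one extra parameter, $m$ must grow faster than exponentially in $d_1$. When $m\to\infty$ subexponentially in $d_1$, part (c) shows that the latter comparison is asymptotically the toss of a fair coin.

### 5.2. *Sums of Exponentiated Gamma Variables*

The proof needs estimates that are uniform in the shape parameter. Let $G_1,\dots,G_m$ be independent gamma$(a)$ variables with density $f_a$. Define $u_a$ by $P(G_1>u_a)=1/m$, and put

$$
y_a=\frac{u_a}a,\qquad s_a=\frac{y_a}{y_a-1},\qquad H_a=\log\sum_{j=1}^me^{G_j},\qquad \rho(y)=\frac{y\log y}{y-1}-1 .
$$

For $y>1$, the elementary bounds $2(y-1)/(y+1)\le\log y\le(y-y^{-1})/2$ give

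$$
\tfrac12\log y\le\rho(y)\le\tfrac12(y-1). \tag{9}
$$

*Lemma 1.* Let $m\to\infty$, and let $a\ge\frac12$ vary with $m$ in any way. Then eventually $y_a>1$, and the following hold.

(i) $a(y_a-1-\log y_a)\sim t$.

(ii) $\partial u_a/\partial a-1\sim\rho(y_a)$.

(iii) $P(\max_jG_j\le u_a+vs_a)\to\exp(-e^{-v})$ for each real $v$.

(iv) $H_a=u_a+\log y_a+O_p(s_a)$. If $s_a\to\infty$, then (iii) also holds with $H_a$ in place of $\max_jG_j$.

*Proof.* Drop the subscripts from $u$, $y$, $s$ and $H$. Put $w=(u-a)/\sqrt a$ and $\zeta=(u-a)^2/u$. For fixed $w_0$, the probability $P(G_1>a+w_0\sqrt a)$ is positive and continuous in $a$, and has a positive limit as $a\to\infty$. It is therefore bounded away from 0 on $a\ge\frac12$, and so $w\to\infty$. Since $\zeta^{-1}=w^{-2}+(w\sqrt a)^{-1}$, eventually $\zeta\ge w/3$.

Writing $e_v=v/(u-a)$, we have

$$
\frac{f_a(u+sv)}{f_a(u)}=\frac{e^{-v}}{1+e_v}\exp[a\{\log(1+e_v)-e_v\}]. \tag{10}
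$$

Here $e_v\to0$ and $ae_v^2=v^2/w^2\to0$. So (10) tends to $e^{-v}$, and it is eventually at most $2e^{-v}$ on any fixed half-line $v\ge v_0$. Integration gives

$$
m\,s\,f_a(u)\to1,\qquad mP(G_1>u+sv)\to e^{-v}, \tag{11}
$$

which proves (iii).

Put $I=a(y-1-\log y)=\int_a^u(1-a/z)\,dz$. By Stirling's formula, $sf_a(u)$ lies between two constant multiples of $e^{-I}/w$. Hence $t=I+\log w+O(1)$. Since $I\ge\zeta/2\ge w/6$, this proves (i).

For (ii), differentiate the definition of $u$ with respect to $a$, and subtract the identity $f_a(u)=\int_u^\infty\{1-(a-1)/z\}f_a(z)\,dz$. This gives

$$
f_a(u)\Big(\frac{\partial u}{\partial a}-1\Big)=\int_u^\infty\Big\{F\Big(\frac za\Big)+\log a-\frac{\Gamma'(a)}{\Gamma(a)}-\frac1z\Big\}f_a(z)\,dz,
$$

where $F(y)=\log y-1+y^{-1}$. Since $0<\log a-\Gamma'(a)/\Gamma(a)<1/a$, the terms in braces other than $F$ total at most $1/a$ in absolute value.

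For $y>1$, the function $F$ increases, whereas

$$
\frac{F(y)}{(y-1)^2}=\int_0^1\frac{z\,dz}{\{1+z(y-1)\}^2}
$$

decreases. It follows that $aF(y)\ge\frac12F(1+w\sqrt2)\to\infty$, and that

$$
1\le \frac{F\{(u+sv)/a\}}{F(y)}\le\Big(1+\frac v\zeta\Big)^2\qquad(v\ge0).
$$

Substitute $z=u+sv$ and use dominated convergence in (10). We obtain $\partial u/\partial a-1\sim sF(y)=\rho(y)$.

For (iv), fix $v$, put $z=u+sv$, and let $T_v=\sum_je^{G_j}\mathbf 1(G_j\le z)$. By (10) and (11),

$$
ET_v=\frac{mz^a}{\Gamma(a+1)}=m\,e^zf_a(z)\frac za\sim(y-1)e^{z-v}. \tag{12}
$$

On the event $\max_jG_j\le z$ we have $e^H=T_v$. So (iii) and Markov's inequality give $H\le u+\log y+O_p(s)$.

For the reverse inequality, we may pass to a subsequence on which $y$ is bounded or tends to infinity. In the first case, use $H\ge\max_jG_j$ and (iii). In the second, $\operatorname{var}T_0\le e^uET_0=o\{(ET_0)^2\}$, so

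$$
H\ge\log T_0=u+\log y+o_p(1).
$$

Finally, if $s\to\infty$, then $y\to1$, and (12) gives $P(\max_jG_j\le z,\ H>z+\epsilon s)\to0$ for each $\epsilon>0$. Together with $H\ge\max_jG_j$, this proves the last assertion. ∎

### 5.3. *Proof of Theorem 3*

In either model, let $z$ be the least squares estimate in orthonormal coordinates. The draws can be written as

$$
\theta^{(j)}=\frac n{n+1}z+\Big(\frac n{n+1}\Big)^{1/2}\xi_j ,
$$

with the $\xi_j$ standard normal vectors independent of $x$. We have $|z|^2=O_p(n)$ and $\max_j|\xi_j|^2=O_p(d_1+\log m)=o_p(n)$. Hence

$$
\log\{L(z)/L(\theta^{(j)})\}=\tfrac12|\theta^{(j)}-z|^2=\tfrac12|\xi_j|^2+o_p(1)
$$

uniformly in $j$. Put $a=d_0/2$, $A=d_1/2$, $h=A-a\ge\frac12$ and $r=t/A$, so that $c=hr$. Then

$$
\log\hat B_{01}=\Delta+o_p(1),\qquad \Delta=H_A-H_a-W .
$$

Here $W\sim\text{gamma}(h)$ is the maximized log-likelihood ratio, and the three terms of $\Delta$ are independent.

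Suppose that $m\to\infty$. Lemma 1 holds along every sequence of shapes, and therefore uniformly over shapes $a'\in[a,A]$. By the mean value theorem, for some $a^*\in[a,A]$,

$$
u_A-u_a=h+\{1+o(1)\}h\rho(y_{a^*}). \tag{13}
$$

(a) If $c\to\infty$, then $m\to\infty$. By (i) and the inequality $y-1-\log y\le(y-1)^2/2$, eventually $y_{a'}\ge1+\sqrt r$ for all $a'\in[a,A]$. Hence

$$
s_{a'}\le1+\sqrt{h/c}=O(\sqrt h).
$$

Since $u_A\ge u_a$, we also have $\log(y_A/y_a)\ge\log(a/A)\ge-\log(1+2h)$. Finally, $W=h+O_p(\sqrt h)$. Combining these facts with (9), (13) and (iv) gives

$$
\Delta/\sqrt h\ \ge\ \tfrac13\sqrt h\,\log\big(1+\sqrt{c/h}\big)-O_p(1).
$$

For given $c$, the first term increases with $h$. It is therefore at least $\log(1+\sqrt{2c})/(3\sqrt2)$, which tends to infinity.

(b) Passing to a subsequence, we may assume that $m$ is constant or that $m\to\infty$. In each case we show that $P(\Delta<-1)$ is bounded away from 0.

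Let $m$ be constant. Then $H_a+W$ is at least a gamma$(A)$ variable, which exceeds $A+t+1$ with probability bounded away from 0. Independently, $H_A\le A+t$ with probability at least $2^{-m}$, because the median of a gamma distribution is below its mean.

Let $m\to\infty$. Then $h/A=c/t\to0$, and $r\le2c$ is bounded. By (i), uniformly for $a'\in[a,A]$, the $y_{a'}$ are bounded, $y_{a'}-1\asymp\sqrt r$ and $s_{a'}\asymp r^{-1/2}$. By (9),

$$
h\rho(y_{a^*})=O(c\,r^{-1/2})=O(s_a),\qquad \sqrt h=\sqrt{c/r}=O(s_a).
$$

So (13) and (iv) give $H_A-W=u_a+O_p(s_a)$. Choose $v$ such that $H_A-W\le u_a+vs_a$ with probability at least $\frac12$ for all large $n$. Independently, by (iii), $H_a>u_a+(v+1)s_a$ with probability bounded away from 0. When both events occur, $\Delta<-s_a\le-1$.

(c) Now $a\sim A$ and $r\to0$. By (i), uniformly for $a'\in[a,A]$,

$$
y_{a'}-1\sim\sqrt{2r},\qquad s_{a'}\sim s:=(2r)^{-1/2}\to\infty.
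$$

By (9) and (13), $(u_A-u_a-h)/s\to c_0$. The variable $(W-h)/s$ has mean 0 and variance $2c$. It tends in distribution to $N(0,2c_0)$, since $h\to\infty$ if $c_0>0$. By (iv), $(H_A-u_A)/s$ and $(H_a-u_a)/s$ have independent Gumbel limits, whose difference is a standard logistic variable $\Lambda$. Therefore $\Delta/s$ tends in distribution to $c_0+\xi\sqrt{2c_0}+\Lambda$, with $\xi$ and $\Lambda$ independent. The probability that this limit is negative is the stated expectation. ∎

## 6. SHRINKAGE PRIORS

So far the likelihood has dominated the prior. When it does not, the harmonic mean can be wrong with probability tending to 1.

Let $M_0$ be a point null hypothesis with likelihood $L_*$, and let $D$ and $Z$ refer to $M_1$. Then

$$
B_{01}=\frac1{Z(1)},\qquad B_{01}^{\rm F}(b)=\frac{Z(b)}{Z(1)},\qquad \hat B_{01}=\frac1m\sum_je^{D(\theta^{(j)})}.
$$

For $0<b<1$, the function $z\mapsto z^{1-b}$ is subadditive. Hence, in any model and for any dependence between the draws,

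$$
E(\hat B_{01}^{\,1-b}\mid x)\le m^b\,B_{01}^{\rm F}(b). \tag{14}
$$

So the harmonic mean is unlikely to support the null if some fractional Bayes factor is much smaller than $m^{-b}$. The next result shows that this obstruction is sharp on the exponential scale.

*Theorem 4.* Suppose that $N=N_n\to\infty$ and that $N^{-1}\log Z(b)\to\phi(b)$ in probability for each $0<b\le1$. Assume that $\phi$ is continuous on $[0,1]$ and differentiable on $(0,1]$, with $\phi(0)=0$ and $\phi(1)<0<\phi'(1)$. Then $B_{01}\to\infty$ in probability, and

$$
\gamma:=\max_{0<b<1}\frac{\phi(1)-\phi(b)}b>0 .
$$

(a) If $\limsup N^{-1}\log m<\gamma$, then $\hat B_{01}\to0$ in probability.

(b) If $\liminf N^{-1}\log m>\gamma$ and (S) holds, then $\hat B_{01}\to\infty$ in probability.

*Proof.* The claim about $B_{01}$ follows from $\phi(1)<0$. The ratio defining $\gamma$ tends to $-\infty$ as $b\downarrow0$, vanishes at $b=1$, and is positive just below 1. It therefore has a positive maximum at an interior point $b_*$, where $\phi'(b_*)=-\gamma$. At $b=b_*$, the right-hand side of (14) is

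$$
\exp\{b_*(\log m-\gamma N)+o_p(N)\},
$$

which proves (a).

For (b), suppose that $\log m\ge(\gamma+\epsilon)N$. The function $\phi$ is a limit of convex functions, so $-\phi'$ is continuous and non-increasing. It cannot equal $\gamma$ throughout $(0,b_*)$, since then $\phi(0)=\phi(b_*)+\gamma b_*=\phi(1)<0$. We can therefore choose $0<b<b_*$ with

$$
v:=-\phi'(b)\in(\gamma,\gamma+\epsilon).
$$

Put $\kappa=\phi(1)-\phi(b)+(1-b)v$. Then $\kappa\le b\gamma+(1-b)v<v$. Fix $0<\eta<(v-\kappa)/2$ and let $S=\{|D/N-v|\le\eta\}$.

Let $d\Pi_b=e^{-bD}d\pi/Z(b)$. For small $\sigma>0$, Markov's inequality gives

$$
\Pi_b\{\pm(D/N-v)>\eta\}\le\exp[N\{\phi(b\mp\sigma)-\phi(b)\mp\sigma v-\sigma\eta\}+o_p(N)].
$$

The expression in braces on the right is $-\sigma\eta+o(\sigma)$. Hence $\Pi_b(S)\to1$ in probability, and

$$
\Pi(S)=\frac{Z(b)}{Z(1)}\int_Se^{-(1-b)D}d\Pi_b\ge\exp\{-N(\kappa+\eta)+o_p(N)\}.
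$$

Since $\kappa+\eta<\gamma+\epsilon$, we have $m\Pi(S)/\tau\to\infty$ in probability. By (S), with probability tending to 1 the proportion of draws in $S$ is at least $\Pi(S)/2$. On that event,

$$
\hat B_{01}\ge\tfrac12\Pi(S)e^{N(v-\eta)}\ge\exp\{N(v-\kappa-2\eta)+o_p(N)\}\to\infty .\qquad∎
$$

As an example, let $x_i\sim N(\theta_i,1)$ independently for $i\le n$. The true model $M_0$ has all $\theta_i=0$. Under $M_1$ the $\theta_i$ have independent $N(0,g_i)$ priors, and $L$ is the likelihood given the $\theta_i$. Then

$$
\log Z(b)=\frac12\sum_i\Big\{\frac{b^2g_ix_i^2}{1+bg_i}-\log(1+bg_i)\Big\}.
$$

In both of the following cases this sum has variance $O(N)$, so $\phi$ is determined by its mean.

*Random effects.* Let $g_i=g>0$ be fixed and take $N=n$. Then

$$
\phi(b)=\frac12\Big\{\frac{b^2g}{1+bg}-\log(1+bg)\Big\},\qquad \phi(1)<0,\qquad\phi'(1)=\frac g{2(1+g)^2}>0 .
$$

For $g=1$ we find $\gamma\approx0.046$. With 1000 effects, the threshold $e^{\gamma N}$ is about $10^{20}$ draws.

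*Smoothing priors.* Let $g_i=n\,i^{-\nu}$ with $\nu>1$, and take $N=n^{1/\nu}$, the effective dimension. Approximating the sum by an integral gives

$$
\phi(b)=\frac C2\big(b^{1+1/\nu}-\nu b^{1/\nu}\big),\qquad C=\int_0^\infty\frac{dz}{1+z^\nu}.
$$

Here $\phi(1)=C(1-\nu)/2<0$ and $\phi'(1)=C/(2\nu)>0$.

In both cases the exact Bayes factor is consistent. Yet with any number of draws that is polynomial in $n$, the harmonic mean chooses the false model with probability tending to 1.

## 7. DISCUSSION

We have shown that, in fixed dimension, the harmonic mean behaves as a fractional Bayes factor whose fraction is set by the length of the simulation. This accounts both for its insensitivity to the prior and for its consistency. It is not a recommendation. The quantity $\log\log m$ in (1) rises only from 2.2 to 3.0 as $m$ goes from $10^4$ to $10^9$, and Theorems 3 and 4 show how quickly the guarantee is lost in large models. Estimators in the form of Gelfand and Dey (1994), such as that of Metodiev *et al.* (2023), use prior density values as well, and our results do not apply to them.

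The closest earlier work is by Lenk (2009). He observed that $\hat p_1$ in effect estimates $p(x)$ divided by the prior probability of the region that the sampler visits, and proposed a correction; see also Weinberg (2012). Theorem 1 identifies that region and proves the approximation with vanishing relative error, at every rate of growth of $m$. Raftery *et al.* (2007) used the shifted gamma approximation to posterior log-likelihoods to construct new criteria. Section 5 uses the same approximation to analyse the original one. Wolpert and Schmidler (2012) obtained stable limit laws for fixed data, whereas here the data grow as well. Chib and Kuffner (2016) review the consistency of exact Bayes factors.

The techniques also have precedents. Truncation of the importance ratio, used for Theorem 1, is the device of Chatterjee and Diaconis (2018). The fractional moment and tilting arguments for Theorem 4 come from the study of the random energy model (Derrida, 1981). Ben Arous *et al.* (2005) give limit theorems for sums of random exponentials; the particular need in Lemma 1 is for uniformity in, and differentiation with respect to, the shape parameter.

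Three limitations remain. All the draws are assumed to have the exact posterior distribution, so nothing is claimed for approximate samplers such as the unadjusted weighted likelihood bootstrap. Corollary 1 gives no consistency for singular models with equal learning coefficients, which the exact Bayes factor may still separate through the power of $|\log s|$ in $V$. Finally, the threshold of Theorem 3 is proved only for the normal linear model.
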